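# An Entity Resolution Mirage: The Label Complexity of Best-Match Accuracy with Bounded Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling makes it affordable to evaluate entity resolution (ER) by pairwise measures. We show that the same is not true of *best-match accuracy*, the standard cluster-based measure also known as clustering accuracy or mention-based CEAF. Consider $n$ records whose true and predicted clusters have size at most a constant $\Delta\ge3$. An evaluator knows only the predicted clusters and may adaptively buy the entity identifiers of $n^{1-1/k}$ records. For large $k\le\ln n/\ln\ln n$, we prove that the minimax expected absolute error is $(\ln k)^{-2+o(1)}$. Thus $n/\ln n$ labels leave a worst-case error of $(\ln\ln n)^{-2+o(1)}$. An importance-weighted estimator attains this rate. The lower bound rests on two random graph models whose matching ratios differ by order $\varepsilon$, although their limiting tree statistics agree *exactly* up to size $\exp(\varepsilon^{-1/2+o(1)})$.

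## 1. Introduction

An ER system is usually judged on a small labelled part of its input. Marchant and Rubinstein [1] made this practice statistically sound for the pairwise F-measure with their OASIS sampler, and pointed to cluster-based measures as an alternative. Later work covered smooth functions of averages [2], as well as B-cubed and cluster precision and recall [3]. All of these methods write the measure in terms of sums and estimate each sum from a reweighted sample.

Best-match accuracy [4, 5] does not come in this form. It aligns predicted clusters one-to-one with true entities as favourably as possible, and reports the fraction of records placed correctly. The alignment is global, and the best alignment of a sample need not resemble that of the database. One might still hope for a cheap correction, since moving a record changes the measure by at most $1/n$.

This paper shows that no cheap correction exists in the worst case, even when every cluster has at most three records. Slightly more than $\sqrt n$ labelled records then suffice for the counts behind the pairwise F-measure. Best-match accuracy to within a small fixed $\varepsilon$ takes
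$$n^{\,1-\exp(-\varepsilon^{-1/2+o(1)})}$$
labelled records, for large $n$. Our results assume bounded clusters, correct labels, and no side information beyond the predicted clusters.

**Contributions.**

1) A lower bound for all adaptive evaluators with at most $n/\ln n$ record labels;

2) Its main ingredient, a pair of Markov chains with polynomially many states that differ across a bottleneck, yet produce identical observations on all trees up to an exponential size; and

3) A non-adaptive estimator, DUNE, which shows that the exponent $2$ in the rate $(\ln k)^{-2+o(1)}$ is exact.

## 2. Background

### 2.1 Entity resolution

**Definition 1 (ER instance).** An instance consists of $n$ records, an unknown partition of them into *entities*, and a known partition into *predicted clusters*. All parts have size at most $\Delta$. A *cell* is a nonempty intersection of a predicted cluster with an entity. The *contingency graph* has the predicted clusters on the left, the entities on the right, and one edge $e$ of weight $|e|$ for each cell.

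Throughout, $\Delta\ge3$ is fixed and constants may depend on it.

### 2.2 Evaluation measures for ER

**Definition 2.** The *best-match accuracy* $A$ is the maximum weight of a matching in the contingency graph, divided by $n$.

**Remark 1.** Every simple bipartite graph of maximum degree $3$ defines an instance, with one record per edge. In that instance $nA$ is the matching number of the graph.

## 3. Problem formulation

**Definition 3 (Evaluation problem).** An evaluator chooses at most $T$ records, adaptively and possibly at random. For each it receives an identifier of the record's entity. Identifiers reveal only which labelled records match. The evaluator then outputs $\hat A\in[0,1]$. Write
$$\operatorname{err}(n,T)=\inf_{\text{evaluators}}\ \sup_{\text{instances}}\ \mathbb E|\hat A-A|.$$

**Example 1.** Label each record independently with probability $q$, and weight each observed matching pair by $q^{-2}$. There are $O(n)$ matching pairs, each overlapping $O(1)$ others. The pairwise counts $\mathrm{TP}/n$ and $\mathrm{FN}/n$ are therefore estimated with error $O(1/(q\sqrt n))$.

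Best-match accuracy behaves very differently.

**Theorem 1.** *There are constants $c,C,k_0>0$ such that, whenever $k_0\le k\le\ln n/\ln\ln n$ and $T=\lfloor n^{1-1/k}\rfloor$,*
$$\frac{c}{(\ln k)^2(\ln\ln k)^4}\ \le\ \operatorname{err}(n,T)\ \le\ \frac{C(\ln\ln k)^4}{(\ln k)^2}.$$

The largest permitted $k$ gives the rate stated in the abstract for $n/\ln n$ labels. Fixing $k$ and letting $n$ grow gives the label complexity stated in Section 1.

**Challenge: Fragments.** With $n^{1-1/k}$ labels, an evaluator typically sees fragments of the contingency graph of size $O(k)$. It sees so many that it can measure the frequencies of small fragments to polynomially small error. Hard instances must therefore agree on these frequencies almost perfectly.

**Approach: Exact agreement.** Section 4 extracts an estimate from fragments of size $k$. Section 5 constructs two models whose fragment statistics coincide exactly.

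## 4. A New Algorithm: DUNE

This section develops DUNE (*Debiasing of Uniformly sampled NEighbourhoods*) in two stages. We first approximate $A$ by an average of local quantities, assuming a hypothetical *lookup* that returns the whole entity of a record. We then replace lookups with importance weights.

### 4.1 Selecting a fractional alignment

Let $J$ index the edges and vertices of the contingency graph, so $|J|\le3n$. Put $a_e=|e|/(4\Delta)\le1/4$. By integrality of the bipartite matching polytope, $nA/(4\Delta)$ is the maximum of $\sum_e a_ex_e$ over $x\in\mathbb R_{\ge0}^J$ satisfying
$$x_v+\sum_{e\ni v}x_e=1\quad\text{for every vertex }v.\tag{1}$$
For vertex prices $y$, define the slacks $s_v(y)=y_v$ and $s_{uv}(y)=y_u+y_v-a_{uv}$.

Fix $0<\mu\le1/(4\Delta+4)$. Let $x^*$ maximise $\sum_e a_ex_e+\mu\sum_j\ln x_j$ subject to (1). Its Lagrange multipliers $y^*$ have slacks $s_j^*=\mu/x_j^*>0$. The duality gap is $\sum_jx_j^*s_j^*=\mu|J|$, so
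$$\Big|\sum_e|e|\,x_e^*-nA\Big|\le12\Delta\mu n.\tag{2}$$
Some coordinate at each vertex $v$ has $x_j^*\ge1/(\Delta+1)$, and hence $s_j^*\le1/4$. This forces $y_v^*\le1/2$. Consequently all $x_j^*$ and $s_j^*$ lie in $[\mu,1]$.

### 4.2 Estimating the alignment locally

**Lemma 1.** *There is a rule which, given a record $z$ and a shared random seed, computes $Y_z\in[0,1]$ with at most*
$$Q=\exp\big(O(\mu^{-1/2}\ln^2(1/\mu))\big)$$
*lookups, and satisfies $\mathbb E|n^{-1}\sum_zY_z-A|\le17\Delta\mu$. Each lookup is at $z$, or at a record sharing a predicted cluster with one returned earlier.*

*Proof.* We use Peaceman–Rachford splitting [15] with a separate penalty for each coordinate. Maintain $x_j\in[\mu,1]$, $s_j=\mu/x_j$ and $c_j>0$, starting from $x_j=c_j=1$. Put $\lambda=(1+2\sqrt\mu)^{1/2}$. One round has three steps.

1. Set $h_j=x_j+c_js_j$. Find prices $y$ for which $\hat x_j=h_j-c_js_j(y)$ satisfies (1).
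2. Set $g_j=h_j-2c_js_j(y)$. Let $x_j'$ be the point $x\in[\mu,1]$ at which $x-c_j\mu/x$ is closest to $g_j$.
3. Set $c_j'=\lambda c_j$ if $x_j'\ge\sqrt\mu\,c_j$, and $c_j'=c_j/\lambda$ otherwise.

We run $t$ rounds, where $t$ is least with $K:=\lambda^t\ge\mu^{-3}$. Thus $t=O(\mu^{-1/2}\ln(1/\mu))$, $K\le2\mu^{-3}$, and all penalties stay in $[1/K,K]$.

*Contraction.* Write $\delta x=x-x^*$, $\delta s=s-s^*$ and $\|f\|_c^2=\sum_jf_j^2/c_j$. Define
$$\Phi=\sum_j\big(\delta x_j^2/c_j+c_j\,\delta s_j^2\big).$$
Since $x_j^*,s_j^*\le1$,
$$-\delta x_j\,\delta s_j=\frac{\mu\,\delta x_j^2}{x_jx_j^*}=\frac{\mu\,\delta s_j^2}{s_js_j^*}\ \ge\ \max\big(s_j\,\delta x_j^2,\ x_j\,\delta s_j^2\big).\tag{3}$$
Both $\hat x$ and $x^*$ satisfy (1), so $\hat x-x^*$ is orthogonal to $s(y)-s^*$. With $g^*=x^*-cs^*$, this gives
$$\|g-g^*\|_c^2=\|\hat x-x^*+c(s(y)-s^*)\|_c^2=\|\delta x+c\,\delta s\|_c^2\le\Phi.$$
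Step 2 projects $g_j$ onto an interval containing $g_j^*$. Hence $|\delta x_j'-c_j\delta s_j'|\le|g_j-g_j^*|$.

If $x_j'\ge\sqrt\mu\,c_j$, then (3) gives
$$(\delta x_j'-c_j\delta s_j')^2/c_j\ \ge\ \delta x_j'^2/c_j+\lambda^2c_j\,\delta s_j'^2=\lambda\big(\delta x_j'^2/c_j'+c_j'\,\delta s_j'^2\big).$$
Otherwise $s_j'>\sqrt\mu/c_j$, and the other half of (3) gives the same final bound. Therefore $\lambda\Phi'\le\Phi$. If step 2 uses an estimate $\tilde g$ in place of $g$, the same argument yields
$$\sqrt{\lambda\Phi'}\le\sqrt\Phi+\|\tilde g-g\|_c.\tag{4}$$

*Local implementation.* Let $Z_v=c_v+\sum_{e\ni v}c_e$. Step 1 is the linear system
$$y_v=\beta_v-\sum_{uv}\frac{c_{uv}}{Z_v}\,y_u,\qquad \beta_v=\frac{h_v+\sum_{e\ni v}(h_e+c_ea_e)-1}{Z_v},$$
where $|\beta_v|\le3K$. Consider a walk that moves from $v$ to $u$ with probability $c_{uv}/Z_v$ and otherwise stops. Its stopping probability is at least $1/((\Delta+1)K^2)$ per step. The system therefore has the unique solution $y_v=\mathbb E\sum_i(-1)^i\beta_{v_i}$, where $v_0=v,v_1,\dots$ is the walk.

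Averaging $\mu^{-O(1)}$ walks, each truncated after $\mu^{-O(1)}$ steps, estimates $y_v$ with root mean squared error at most $\sigma=1/(8tK)$. The seed supplies independent randomness for each round and vertex. Then $\mathbb E\|\tilde g-g\|_c^2\le16K\sigma^2|J|$. By (4) and Minkowski's inequality, the final state satisfies
$$\sqrt{\mathbb E\Phi}\le\sqrt{2|J|/K}+4t\sigma\sqrt{K|J|}\le2\sqrt{\mu^3|J|}.$$
Also $\Phi\ge2\sum_j|\delta x_j\delta s_j|\ge2\mu\sum_j\delta x_j^2$. Hence $\mathbb E\sum_j|\delta x_j|\le\sqrt2\,\mu|J|$.

Let $Y_z$ be the final $x_e$ for the cell $e$ containing $z$. The error bound now follows from (2). One coordinate in one round depends on $\mu^{-O(1)}$ coordinates of the previous round, all reached by walking in the graph. Listing the edges at a vertex takes at most $\Delta$ lookups. Thus $Q=\mu^{-O(t)}$. ∎

### 4.3 Bringing everything together

Fix the seed. The rule for $Y_z$ is then a decision tree, and each leaf asserts that certain sets $B_1,\dots,B_m$ are entities, with $m\le Q$. Let $I(B)$ indicate that $B$ lies within a single entity. By inclusion–exclusion,
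$$\mathbf 1[B\text{ is an entity}]=\sum_{B'\supseteq B}(-1)^{|B'\setminus B|}I(B').$$
Substituting at every leaf expresses $Y_z$ as a sum of terms $b\prod_iI(B_i')$ with $|b|\le1$. Call $\bigcup_iB_i'$ the *support* of the term. A term can be evaluated once its support is labelled.

**Algorithm 1 (DUNE).**

1. Draw the seed. Select each record independently with probability $q=T/(2n)$.
2. If more than $T$ records are selected, return $0$. Otherwise label them.
3. For each $z$, let $\hat Y_z$ be the sum of the terms of $Y_z$ whose support is labelled, each weighted by $q^{-|\text{support}|}$.
4. Return $n^{-1}\sum_z\hat Y_z$, clipped to $[0,1]$.

*Proof of the upper bound in Theorem 1.* Take $\mu=C'(\ln\ln k)^4/(\ln k)^2$, with $C'$ large enough that $Q\le k/(4\Delta)$. Ignore the budget check for now. Given the seed, $\hat Y_z$ is unbiased for $Y_z$.

In a nonzero term, $B_i\subseteq B_i'$ are subsets of the entity of the $i$-th record looked up, and that record is determined by $B_1,\dots,B_{i-1}$. So there are at most $3^{\Delta Q}$ nonzero terms, each with support of size at most $\Delta Q$.

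Call two records adjacent if they share an entity or a predicted cluster. These supports lie within distance $2Q$ of $z$. Hence $\hat Y_z$ is independent of $\hat Y_{z'}$ for all but $(2\Delta)^{4Q}$ records $z'$, and
$$\operatorname{Var}\Big(\frac1n\sum_z\hat Y_z\ \Big|\ \text{seed}\Big)\le\frac{(2\Delta)^{4Q}\,9^{\Delta Q}\,q^{-\Delta Q}}{n}\le e^{O(k)}n^{-3/4}\le n^{-1/2}.$$
The budget is exceeded with probability at most $e^{-T/6}$. The expected error is therefore at most $17\Delta\mu+n^{-1/4}+e^{-T/6}=O(\mu)$. ∎

## 5. Near-optimality of DUNE

The lower bound needs some preparation. Section 5.1 builds two Markov chains that cannot be told apart on small trees. Section 5.2 turns them into databases with different accuracies. Section 5.3 shows that an evaluator sees only small trees.

### 5.1 Two indistinguishable chains

The chains run on states $1,\dots,S$ with masses $w_x$. Given cut points $1=x_0<x_1<\dots<x_r$, let $\mathcal F_j$ be the space of functions that are constant on $\{x_j+1,\dots,S\}$. Each $\mathcal F_j$ is closed under pointwise products.

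**Lemma 2.** *Let $\ell$ be a sufficiently large integer, let $r\ge1$, and suppose $W:=4+204\,r\ell\lceil600\ln\ell\rceil\le\ell^2$. There are positive integer masses summing to $W$, with $w_1=1$ and $w_S=W/2$, cut points with $x_r=S-2$, and a symmetric matrix $C^+$ with row sums $w_x$, such that:*

*(i) for $x\ne y$,*
$$C^+(x,y)=\tfrac18\mathbf 1[|x-y|=1]+\theta_{xy}\frac{w_xw_y}{\ell^2W},\qquad\theta_{xy}\in[\tfrac1{16},\tfrac12];$$

*(ii) the kernel $P^+(x,y)=C^+(x,y)/w_x$ has invariant subspaces $U_1,\dots,U_r$ with $\mathcal F_{j-1}\subseteq U_j\subseteq\mathcal F_j$.*

The proof is in the appendix. Part (i) describes a walk on a line with rare long jumps, and implies $C^+(x,x)\ge w_x/2$. Part (ii) says that applying the kernel, however often, carries a function past at most one cut point.

Define $C^-$ by severing the last link of the line: subtract $1/8$ from the entries $(S-1,S)$ and $(S,S-1)$, and add $1/8$ to the two corresponding diagonal entries. Let $P^-$ be its kernel. Both chains are reversible with stationary law $w/W$, and $P^+f=P^-f$ for all $f\in\mathcal F_r$.

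To *run a chain on a tree*, draw the root's state from $w/W$, and draw each child's state independently from the kernel given its parent's.

**Theorem 2.** *On every tree with fewer than $2^r$ vertices, the set of vertices in state $1$ has the same law under $P^+$ and $P^-$.*

*Proof.* Fix a candidate set. Let $m_v(x)$ be the probability that the subtree at $v$ agrees with it, given that $v$ has state $x$. Then
$$m_v=\chi_v\prod_{u\text{ child of }v}Pm_u,$$
where $\chi_v\in\mathcal F_0$ is the indicator of state $1$ or of its complement.

We claim that if the subtree at $v$ has fewer than $2^j$ vertices, with $1\le j\le r$, then $m_v$ lies in $U_j$ and is the same for both chains. Use induction on the size of the subtree. At most one child has a subtree with $2^{j-1}$ or more vertices. Every other child contributes a factor in $U_{j-1}\subseteq\mathcal F_{j-1}$. Hence $m_v=\phi\psi$ with $\phi\in\mathcal F_{j-1}$ and $\psi\in U_j$, where $\psi=1$ if there is no large child.

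Write $\phi=b+\phi_0$, where $b$ is constant and $\phi_0$ vanishes after $x_{j-1}$. Then $b\psi\in U_j$ and $\phi_0\psi\in\mathcal F_{j-1}\subseteq U_j$. The kernel was applied only to functions in $\mathcal F_r$, where the chains agree. This proves the claim. Averaging at the root finishes the proof. ∎

### 5.2 Two databases

From now on $k$ is large, and all estimates are uniform over the range of Theorem 1. Set
$$r=\lceil\log_2(5k)\rceil,\qquad\ell=\lceil C_1r\ln^2r\rceil,\qquad d=\lceil60\ln(1000eW)\rceil.$$
For a large enough constant $C_1$,
$$125\,dW\le\ell^2,\qquad dW=O(r^2\ln^4r),\qquad\ell\le(\ln\ln n)^2.\tag{5}$$
Let $N$ be the largest multiple of $8$ with $7dNW\le n$. Put $M=dNW\ge n/8$.

**The graphs.** Each side of the bipartite multigraph $G^\pm$ has $Nw_x$ vertices of state $x$, and each vertex has $d$ ports. There are $M_{xy}$ edges from left state $x$ to right state $y$. Here $M_{xy}=\lfloor dNC^\pm(x,y)\rfloor$ for $x\ne y$, and the diagonal makes the row sums $dNw_x$. For each side and state independently, attach the edge ends to the ports by a uniformly random bijection.

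*Mark* the $N$ left vertices of state $1$. Independently, mark a uniformly random set of $N/8$ right vertices. Let $\nu^\pm$ be the matching number after the marked vertices are deleted.

**Lemma 3.** $\mathbb E\nu^+-\mathbb E\nu^-\ge N/40$.

*Proof.* By König's theorem it suffices to compare the largest independent sets of unmarked vertices.

In $G^-$, take the left vertices of state $S$ and the unmarked right vertices of all other states. By Lemma 2(i) and (5), at most $dNW/(8\ell^2)\le N/1000$ edges join these sets. Dropping one endpoint of each leaves an independent set of expected size at least
$$NW-N/16-N/1000.\tag{6}$$

For $G^+$, put $\delta=1/(250W)$. We first show that, with high probability, every independent set has the following property. If it occupies fractions $\alpha\ge\beta$ of the two sides of a state, then
$$\alpha+4\beta\le1+\delta.\tag{7}$$

Fix a state $x$, with $m=Nw_x$ vertices per side, and fix two such subsets. Let $Z$ count the edges of type $(x,x)$ that meet the first subset. They all avoid the second with probability at most $\mathbb E(1-\beta)^Z$. The expectation of a convex function of a sample sum is no larger without replacement than with it [19, Theorem 4]. So this probability is at most $(1-\alpha\beta)^{M_{xx}}\le e^{-\alpha\beta dm/2}$.

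A violation of (7) has $\beta>\delta/4$, $\alpha>1/5$ and $1-\alpha<4\beta$. For a given $\beta$ there are at most $2(e/\beta)^{5\beta m}$ such pairs of subsets. Since $d\ge60\ln(4e/\delta)$, a violation occurs in this state with probability at most $2me^{-\delta m/4}$. The sum over all states is below $1/n$.

Now assume (7) and fix an independent set of unmarked vertices. Call a state *left-heavy* if the set occupies more of its left side than its right, and *right-heavy* otherwise. Let $D$ count the vertices omitted from the heavy sides of all states. By (7), the set has size at most $NW-\tfrac34D+\delta NW/4$.

We claim $D\ge N/8$. If all states are right-heavy, the marked right vertices show this. Otherwise, since state $1$ is right-heavy, some right-heavy $x$ is followed by a left-heavy $x+1$. At least $dN/8$ edges join these two heavy sides, and each has an omitted endpoint. Degrees are $d$, so again $D\ge N/8$.

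The set therefore has size at most $NW-3N/32+N/1000$. Comparison with (6) proves the lemma. ∎

**The databases.** Apply three operations to $G^\pm$.

1. Replace each vertex by a path on $2d-1$ vertices, whose $d$ odd-numbered vertices carry one port each. Call this path a *gadget*.
2. Subdivide each original edge twice. One new vertex is on the left. It is a predicted cluster of two records, which we call a *link*.
3. Attach a pendant edge to the first vertex of each marked gadget.

The result is simple and bipartite, with maximum degree $3$ and at most $7dNW$ edges. Subdividing an edge twice raises the matching number by one. So does splitting a vertex into two that are joined through a new vertex of degree two. A maximum matching can always use the added pendant edges. Hence the new matching number is
$$\nu^\pm+M+2NW(d-1)+9N/8.$$
Pad with isolated edges to reach $n$ records, and use Remark 1. By Lemma 3, the resulting accuracies satisfy
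$$\mathbb EA^+-\mathbb EA^-\ge\frac{N}{40n}\ge\frac1{320\,dW}.\tag{8}$$

Finally, name the links by a uniformly random bijection. Name the gadgets by an independent uniformly random bijection that preserves side and mark. The predicted partition is then one fixed partition, the same in both models.

### 5.3 Application to sampling

Draw $T$ edges of $G^\pm$ in order, uniformly without replacement. Let $H$ be the edge-ordered bipartite graph they form, with vertex names forgotten. Let $\sigma$ assign to the vertices of $H$ their states.

For comparison, define a *reference law* $R^\pm$. Generate $H$ by attaching the $T$ left ends to distinct uniformly random left ports, and independently doing the same on the right. If $H$ is a forest, generate $\sigma$ by running $P^\pm$ independently on each tree. Otherwise choose $\sigma$ arbitrarily. The law of $H$ is the same under $R^+$ and $R^-$.

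**Lemma 4.** *Under $R^\pm$, with probability $1-O((\ln n)^{-1/3})$, the graph $H$ is a forest whose trees have fewer than $2^r$ vertices. The true law of $(H,\sigma)$ is within total variation distance $O((\ln n)^{-1/3})$ of $R^\pm$.*

The proof is a counting argument, given in the appendix.

*Proof of the lower bound in Theorem 1.* The matches among records outside links are fixed, so we may disclose them for free. Whenever the evaluator labels a record in a link, disclose both named ports that the link joins. This determines all of its answers. We may assume it examines exactly $T$ distinct links.

The link names are uniformly random. Whatever the evaluator has seen, its next link is therefore a uniformly random unexamined edge. Given $H$ and its marked left vertices, the right marks, gadget names and port numbers are distributed identically in the two models.

By Theorem 2 and Lemma 4, the two laws of $\hat A$ are thus within total variation distance $O((\ln n)^{-1/3})$. Since $\hat A\in[0,1]$, inequality (8) gives
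$$2\operatorname{err}(n,T)\ \ge\ \frac1{320\,dW}-O\big((\ln n)^{-1/3}\big).$$
By (5), the first term dominates and is $\Omega(r^{-2}\ln^{-4}r)$. As $r=O(\ln k)$, the theorem follows. ∎

## 6. Related work

**Efficient evaluation.** OASIS [1] and its successor [2] use adaptive importance sampling for functions of averages. Binette et al. [3] estimate cluster-based measures from fully resolved entities, which corresponds to our hypothetical lookup. CEREAL [6] studies clustering evaluation from few labels empirically. None of these gives minimax rates for best-match accuracy.

**Estimation from subgraphs.** Reweighting sampled subgraphs goes back to Horvitz and Thompson [20] and Frank [7]. The closest statistical work is by Klusowski and Wu [8], who bound the difficulty of counting connected components using graphs with equal small-subgraph counts. Moment matching also underlies lower bounds for counting distinct elements [9]. We follow that strategy. What is new is agreement up to a size *exponential* in a power of the inverse gap. Converting a query algorithm into a sampling algorithm, as in Section 4.3, is a known idea in property testing [10].

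**Sublinear matching algorithms.** With neighbour queries, the matching number of a bounded-degree graph can be estimated to within $\varepsilon n$ at a cost independent of $n$ [11, 12]. Cohen and Roghani [14] obtain $\Delta^{O(1/\varepsilon)}$ queries for bipartite graphs. A local rule of that cost would give error only $O(1/\ln k)$, which is why we prove Lemma 1.

Behnezhad, Roghani and Rubinstein [13] prove a $\Delta^{\Omega(1/\varepsilon)}$ query lower bound when $\log^4n\le\Delta\le n^\varepsilon$. Our hidden states and long jumps owe much to their hidden levels and delusive vertices. A query lower bound needs only that small trees be hard to distinguish in few trials. That does not suffice against an evaluator who sees polynomially many of them.

**Techniques.** Splitting methods have been applied to barrier problems before [16], and random walks are a standard local solver for diagonally dominant systems [17]. The proof of Lemma 2 borrows two ideas from mathematical physics: band gaps of periodic media, and the rank-one averaging of Simon and Wolff [18].

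## 7. Conclusions

For bounded clusters and budgets $n^{1-1/k}\le n/\ln n$ with $k$ large, we have determined the minimax error of evaluating best-match accuracy, up to powers of $\ln\ln k$. Adaptive sampling cannot improve the exponent. The choice of measure can therefore matter far more than the choice of sampler.

The result is asymptotic and worst-case, and its constants are large. DUNE establishes the rate and is not proposed for practical use. We have not determined the rate for a constant labelled fraction, or under assumptions that make similarity scores informative.

## Appendix

### Proof of Lemma 2

We construct a line in which each stage blocks waves of every frequency. This gives nearly invariant subspaces, and a very small perturbation makes them exactly invariant.

**Step 1: The line.** A *period* is $\ell-1$ states of mass $1$ followed by one of mass $1+50\ell$. A *block* is $B=\lceil600\ln\ell\rceil$ periods, and a *stage* is two blocks. The line consists of one state of mass $1$, then $r$ stages, then one state of mass $1$, and finally one of mass $W/2$. Let $x_j$ be the last state of stage $j$.

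Put $\gamma_x=1/(\ell^2W)$, except on the second block of each stage. There put $\gamma_x=1/(\ell^2W)+1/(\ell^2W')$, where $W'\ge W/2$ is the total mass from the start of that block onwards. Thus $1\le\ell^2W\gamma_x\le3$. Define $L=L_0+L_1$ by
$$L_0f(x)=\frac1{w_x}\sum_{|y-x|=1}\big(f(x)-f(y)\big),\qquad L_1f(x)=\sum_y\gamma_{\min(x,y)}w_y\big(f(x)-f(y)\big).$$
Both operators are self-adjoint for $\langle f,g\rangle=\sum_xw_xf(x)g(x)$, and $\|L\|\le5$.

Let $V_x=\sum_y\gamma_{\min(x,y)}w_y$. This is constant on each block, and its values on the two blocks of a stage differ by exactly $\ell^{-2}$. On a block, $L_1f$ equals $V_xf$ plus a constant.

Let $F_x$ be the space of functions constant after $x$, so that $\mathcal F_j=F_{x_j}$. Let $e_x$ be a unit vector spanning $F_x\ominus F_{x-1}$. It vanishes before $x$, is constant after $x$, and has mean zero.

Since $L_1F_x\subseteq F_x$, each $e_x$ is an eigenvector of $L_1$. Evaluation at $x$ shows that $L_1e_x=V_xe_x$. Since $L_0F_x\subseteq F_{x+1}$, the operator $L$ is tridiagonal in this basis. Its off-diagonal entries $(e_x(x+1)-e_x(x))\,e_{x+1}(x+1)$ are nonzero.

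**Step 2: Band gaps.** Within a block, the equation $L_0g=\lambda g$ reads
$$g(x+1)=(2-\lambda w_x)g(x)-g(x-1).$$
Write $\lambda=2-2\cos\vartheta$. The transfer matrix over any $\ell$ consecutive states has determinant $1$ and trace
$$\tau(\lambda)=2\cos\ell\vartheta-50\ell\lambda\,\frac{\sin\ell\vartheta}{\sin\vartheta}.$$
By the Cayley–Hamilton theorem,
$$g(x+\ell)+g(x-\ell)=\tau(\lambda)\,g(x).\tag{9}$$

Let $\Lambda=\{2-2\cos(i\pi/\ell):0\le i\le\ell\}$. We claim that
$$\operatorname{dist}(\lambda,\Lambda)\ge\tfrac12\ell^{-2}\quad\Longrightarrow\quad|\tau(\lambda)|\ge3.\tag{10}$$
For $\lambda\notin[0,4]$, the two terms of $\tau$ have the same sign, and $|\tau|\ge2+50\ell^2|\lambda|\ge3$.

For $\lambda\in(0,4)$, take $\vartheta\in(0,\pi)$ and let $\vartheta_0$ be the nearest multiple of $\pi/\ell$. Then
$$\tfrac12\ell^{-2}\le|\vartheta^2-\vartheta_0^2|\le3\vartheta|\vartheta-\vartheta_0|.$$
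Moreover $\lambda/\sin\vartheta\ge\vartheta$ and $|\sin\ell\vartheta|\ge(2\ell/\pi)|\vartheta-\vartheta_0|$. Hence $|\tau|\ge50/(3\pi)-2>3$, which proves (10).

Distinct points of $\Lambda$ are at least $4\ell^{-2}$ apart. So for every real $\xi$, each stage has a block on which $\lambda=\xi-V_x$ satisfies the hypothesis of (10).

**Step 3: Little crosses a stage.** Fix $j$, and let $\mathsf J$ be the compression of $L$ to $\mathcal F_j\ominus\mathcal F_{j-1}$. This space has dimension $2B\ell\le\ell^2$. Its first and last basis vectors are $a=e_{x_{j-1}+1}$ and $b=e_{x_j}$. Put $\zeta=\ell^{-35}$. We claim that
$$\operatorname{dist}(\xi,\operatorname{spec}\mathsf J)\ge\zeta\quad\Longrightarrow\quad|\langle(\mathsf J-\xi)^{-1}a,b\rangle|\le\zeta.\tag{11}$$

Let $f=(\mathsf J-\xi)^{-1}a$, so that $\max|f|\le\|f\|\le1/\zeta$. By tridiagonality, $(L-\xi)f$ is a combination of $e_{x_{j-1}}$, $a$ and $e_{x_j+1}$. It is therefore constant on the stage, apart from the stage's first state.

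Take the block supplied by Step 2, and omit its first state. There $L_0f-\lambda f$ is a constant $\kappa$, with $|\kappa|\le(4+|\lambda|)/\zeta$ and $|\lambda|\ge\tfrac12\ell^{-2}$. So $g=f+\kappa/\lambda$ solves $L_0g=\lambda g$ there, and $\max|g|\le10\ell^2/\zeta$.

By (9) and (10), $|g(x)|\le\tfrac23\max\{|g(x-\ell)|,|g(x+\ell)|\}$. Iterating, within distance $\ell$ of the middle of the block we have
$$|g(x)|\le10\ell^2\zeta^{-1}(2/3)^{B/2-3}=O(\ell^{-83}).$$

Put $f_x=\langle f,e_x\rangle$. Near the middle, $\langle(L-\xi)f,e_x\rangle=0$ gives $\lambda f_x=\langle L_0f,e_x\rangle$. The right side involves only the differences of $f$ across $(x-1,x)$ and $(x,x+1)$, with coefficients of size at most $2$. These are also differences of $g$. Thus two consecutive coefficients $f_x,f_{x+1}$ are $O(\ell^{-81})$.

Let $f^>=\sum_{y>x}f_ye_y$. Tridiagonality gives
$$(\mathsf J-\xi)f^>=\langle\mathsf Je_x,e_{x+1}\rangle\,(f_{x+1}e_x-f_xe_{x+1}).$$
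Hence $|\langle f,b\rangle|\le\|f^>\|=O(\ell^{-81}/\zeta)\le\zeta$, which proves (11).

**Step 4: Nearly invariant subspaces.** Put $\eta=\ell^{-10}$ and $\mathsf J_t=\mathsf J+t\langle\cdot,a\rangle a$ for $0\le t\le\eta$. These matrices are tridiagonal with nonzero off-diagonal entries, so their eigenvalues $\xi_i(t)$ are simple. The unit eigenvectors $\psi_i$ satisfy $\xi_i'(t)=\langle\psi_i,a\rangle^2$.

Call $i$ *bad* at $t$ if $\xi_i(t)$ lies within $\zeta$ of $\operatorname{spec}\mathsf J$, and *good* otherwise. That neighbourhood has measure at most $2\zeta\ell^2$. Changing variables for each $i$ gives
$$\int_0^\eta\sum_{i\text{ bad}}\langle\psi_i,a\rangle^2\,dt\le2\zeta\ell^4.$$
Fix $t$ at which the integrand is at most $2\zeta\ell^4/\eta=2\ell^{-21}$. For good $i$ we have $\psi_i=-t\langle\psi_i,a\rangle(\mathsf J-\xi_i)^{-1}a$. So (11) gives $\sum_{i\text{ good}}\langle\psi_i,b\rangle^2\le\eta^2\zeta^2$.

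Let $U_j$ be the sum of $\mathcal F_{j-1}$ and the span of the good eigenvectors. Let $\Pi_j$ be the orthogonal projection onto it. The operator $(I-\Pi_j)L\Pi_j$ has three parts:

- from $\mathcal F_{j-1}$ to the bad eigenvectors, of norm at most $5\sqrt2\,\ell^{-21/2}$;
- from the good eigenvectors to the bad ones, of norm at most $\eta$;
- from the good eigenvectors to $\mathcal F_j^\perp$, of norm at most $5\eta\zeta$.

Its norm is therefore at most $3\eta$.

**Step 5: Exact invariance.** The $U_j$ are nested, because $\mathcal F_{j-1}\subseteq U_j\subseteq\mathcal F_j$. With $\Pi_0=0$ and $\Pi_{r+1}=I$, define
$$L'=\sum_{j=1}^{r+1}(\Pi_j-\Pi_{j-1})\,L\,(\Pi_j-\Pi_{j-1}).$$
Then $L'$ is self-adjoint, annihilates constants and preserves every $U_j$. Also $\|L'-L\|\le6r\eta\le\ell^{-8}$.

Set $P^+=I-L'/8$ and $C^+(x,y)=w_xP^+(x,y)$. This matrix is symmetric, has row sums $w_x$, and satisfies (ii). With $L$ in place of $L'$, part (i) would hold with $\theta_{xy}\in[1/8,3/8]$. Passing to $L'$ changes $C^+(x,y)$ by at most $\ell^{-8}\sqrt{w_xw_y}/8$. Since $W\le\ell^2$, this changes $\theta_{xy}$ by at most $\ell^{-4}$, so (i) holds. ∎

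### Proof of Lemma 4

**The shape of $H$.** Under the reference law, expose edge ends one at a time. Each lands on a specified vertex with conditional probability at most $d/(M-T)\le2d/M$. Put $\rho=4edT/M$. By (5) and $n^{1/k}\ge\ln n$,
$$\rho\le n^{-1/(2k)}\le(\ln n)^{-1/2}.$$

A connected set of $j$ edges is witnessed by a spanning tree on those edges, with each adjacency designated left or right. The expected number of such sets is at most
$$\binom Tj\,j^{j-2}(4d/M)^{j-1}\le eT\rho^{j-1}.$$
Similarly, the expected number of cycles of length $j\ge2$ is at most $2\rho^j$.

Taking $j=\lceil4k\rceil+1$ in the first bound, we find that with probability $1-O(1/\ln n)$ the graph $H$ is a forest whose trees have at most $4k+2<2^r$ vertices. The same bound shows that the sum of squared component sizes has expectation $O(T)$.

**The likelihood ratio.** Fix a forest $H$ and states $\sigma$. Let $t_{xy}$ count its edges of type $(x,y)$. On each side, let $v_x$ and $h_x$ count its vertices and edge ends of state $x$, and let $v=\sum_xv_x$. Write $(m)_a$ for the falling factorial. The true probability is
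$$\Pr(H,\sigma)=\frac{\prod_{x,y}(M_{xy})_{t_{xy}}}{(M)_T}\ \prod_{\text{sides}}\prod_x\frac{(Nw_x)_{v_x}}{(dNw_x)_{h_x}}\ \prod_{u\in H}(d)_{\deg u},$$
while
$$R^\pm(H,\sigma)=\prod_{x,y}\Big(\frac{C^\pm(x,y)}W\Big)^{t_{xy}}\ \prod_{\text{sides}}\Big[\frac{(NW)_v}{(M)_T}\prod_x\Big(\frac{w_x}W\Big)^{v_x-h_x}\Big]\ \prod_{u\in H}(d)_{\deg u}.$$

Put $\varphi_m(a)=\ln((m)_a/m^a)$. For counts $a_i$ drawn from classes of sizes $m_i$, with totals $a$ and $m$, define
$$D=\sum_i\varphi_{m_i}(a_i)-\varphi_m(a).$$
There are five such families: $t_{xy}$ from $M_{xy}$ and, on each side, $v_x$ from $Nw_x$ and $h_x$ from $dNw_x$. Dividing the two probabilities gives
$$\ln\frac{\Pr}{R^\pm}=\sum_{x,y}t_{xy}\ln\frac{M_{xy}}{dNC^\pm(x,y)}+D(t)+\sum_{\text{sides}}\big(D(v)-D(h)\big).\tag{12}$$
By Lemma 2(i), the first sum is $O(\ell^4T/N)$.

For $a\le m/2$, the quantity $\varphi_m(a)$ exceeds $m\int_0^{a/m}\ln(1-u)\,du$ by an amount between $0$ and $2a/m$. The integral has second derivative of size at most $2$ on $[0,1/2]$. Expanding each $a_i/m_i$ about $a/m$, the linear terms cancel. So whenever all $a_i\le m_i/2$,
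$$|D|\le\sum_i\frac{(a_i-am_i/m)^2+2a_i}{m_i}.\tag{13}$$

Under $R^\pm$, given a forest $H$, each $a_i$ is a sum of independent contributions from the trees. Its variance is at most the sum of their squared sizes. Its mean is $am_i/m$, up to a rounding error of at most $1$.

There are $\ell^{O(1)}$ classes, each of size at least $N/\ell^{O(1)}$. Let $X$ be the sum of the right side of (13) over the five families, with $X=0$ if $H$ is not a forest. Then
$$\mathbb EX\le\ell^{O(1)}T/N\le\ell^{O(1)}/\ln n.$$
By (5) and Markov's inequality, $X\le(\ln n)^{-1/3}$ except with probability $O((\ln n)^{-1/3})$. For a forest this event also forces all $a_i\le m_i/2$, so (13) applies.

Hence (12) is $O((\ln n)^{-1/3})$ in absolute value on an event of $R^\pm$-probability $1-O((\ln n)^{-1/3})$. The total variation bound follows. ∎
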